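\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\fneg}{{\sim}}
\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\bel}{\mathit{Bel}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\up}{\mathit{up}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\Def}{\mathit{Def}}
\newcommand{\Nor}{\mathit{Nor}}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\Nb}{\mathit{Nb}}
\newcommand{\num}{\mathit{num}}
\newcommand{\tup}{\mathit{tup}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\code}{\mathit{code}}
\newcommand{\EKBL}{\textsf{EKBL}}
\newcommand{\tempevo}{\textsc{TempEvo}}

\begin{document}

\title{Temporal Reasoning about Inserting Unary Rules over an Unbounded Vocabulary Is Equivalent to True Arithmetic}
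\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Eiter, Fink, Sabbatini, and Tompits introduced a branching-time logic for knowledge bases that are updated by events. Their complexity bounds for this logic assume a finite propositional alphabet. We show that this assumption cannot be dropped even for a very simple kind of update. Start with the empty program, let each event insert one fact or one rule $b\la a$ over an infinite supply of atoms, and read the beliefs off the least model. The set of temporal formulas true of this system is many-one equivalent to true first-order arithmetic. For every $k\geq1$, some fixed formula defines a $\Sigma^0_k$-complete set of initial programs. Over finite alphabets, there is no computable bound on the number of atoms needed to violate an invariant. If either ``next time'' or ``until'' is omitted, reasoning about this system is in PSPACE. Finally, reasoning remains undecidable under the update answer set semantics when each event is one arbitrary rule of an extended logic program.
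\end{abstract}

\noindent{\bf Keywords:} logic program updates, knowledge base evolution, temporal reasoning, undecidability, arithmetical hierarchy

\section{Introduction}

A knowledge base that is maintained for a long time receives symbols which its designer has not listed, such as dates, message identifiers, and auxiliary atoms. One would still like to verify it. Eiter \emph{et al.}~\cite{efst05} developed a setting for such questions. An \emph{evolution frame} describes how a logic program reacts to events, a CTL-like language \EKBL\ expresses properties of its possible futures, and \tempevo\ is the problem of evaluating a formula in a given state.

They observed that \tempevo\ is undecidable if the update mechanism may be any computable function, since the mechanism can then run a Turing machine. Their upper bounds restrict the mechanism, and they also require a finite propositional alphabet. Their results on program equivalence do not need the second restriction. Under the update answer set semantics, two update sequences that can be distinguished by further updates can be distinguished by a single one. This update needs at most one new literal, and strong equivalence is coNP-complete even over infinite alphabets \cite[Sections~6.1 and~7.1]{efst05}.

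\medskip
\noindent{\bf Main problem addressed.} We ask whether temporal reasoning can likewise dispense with the finite alphabet, at least if the update mechanism is trivial. A formula mentions finitely many atoms and has no variables with which to refer to the others. It is thus reasonable to expect that a bounded number of anonymous atoms can stand in for all of them.

\medskip
\noindent{\bf Main results.} This expectation fails. We consider frames over an infinite set of atoms in which every event is a single rule, which is inserted unconditionally. Call a rule \emph{unary} if it is a fact $b\la$ or has the form $b\la a$, for atoms $a,b$.

\smallskip
\noindent{\bf (1)} For unary rules, \tempevo\ is many-one equivalent to the first-order theory of $(\mathbb N,+,\cdot)$, already for the empty initial program. For every $k\geq1$, a fixed formula with $k$ nested occurrences of $\E\F$ defines a $\Sigma^0_k$-complete set of initial programs (Theorem~\ref{thm:main}). This holds under every semantics that gives definite programs their least model.

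\smallskip
\noindent{\bf (2)} For unary rules and until-free $\chi$, it is $\Pi^0_1$-complete to decide whether the invariant $\A\G\chi$ holds over all \emph{finite} alphabets. Hence no computable number of extra atoms suffices to test it (Corollary~\ref{cor:cutoff}).

\smallskip
\noindent{\bf (3)} Both temporal operators are needed. For unary rules, \tempevo\ is in PSPACE for formulas without $\U$, and also for formulas without $\X$ (Theorem~\ref{thm:fragments}).

\smallskip
\noindent{\bf (4)} A lower bound for one event class need not hold for a larger one, because additional events change the meaning of the formulas. We prove separately that, under the update answer set semantics, \tempevo\ is undecidable for definite, for normal, and for extended rules. This holds without a bound on the body length, and for each bound $b\geq3$ (Theorem~\ref{thm:rich}).

\medskip
The proof of (1) uses the choice of the next event as a quantifier over anonymous atoms. There are two obstacles. The operator $\E\F$ ranges over all extensions of a program, including those which tamper with the atoms used for this quantification. Moreover, an extension can erase anonymous atoms by making them true, so a number encoded at one stage need not be there at the next. We overcome the first obstacle by a definable separation property. For the second, we show that any valid encoding, however it arose, can be extended to one that can no longer be altered undetectably.

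Section~\ref{sec:prel} fixes notation. Section~\ref{sec:fo} interprets first-order logic by means of $\X$, and Section~\ref{sec:numbers} deals with the storage of numbers. Results (1)--(3) are proved in Section~\ref{sec:complexity} and result (4) in Section~\ref{sec:rich}. Section~\ref{sec:concl} discusses related work.

\section{Preliminaries}\label{sec:prel}

We fix a countably infinite set of propositional atoms. Formally, an evolution frame has a finite first-order alphabet. To meet this definition, take the atoms to be the ground atoms over one unary predicate, one constant, and one unary function symbol. All our rules are ground.

A \emph{literal} is an atom $a$ or its strong negation $\neg a$; the complement of a literal $L$ is written $\neg L$. A \emph{rule} has the form
\[
L_0\la L_1,\ldots,L_m,\naf L_{m+1},\ldots,\naf L_n .
\]
If the head $L_0$ is missing and $n>0$, the rule is a \emph{constraint}. A \emph{program} is a finite set of rules. For $b\in\mathbb N\cup\{\infty\}$, let $\Ext_b$ be the set of rules, constraints included, with $n\leq b$. Its subset $\Nor_b$ consists of the rules without $\neg$. The set $\Def_b$ of \emph{definite} rules excludes $\naf$ and constraints as well. The unary rules are the members of $\Def_1$.

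\subsection{Belief operators}

A belief operator $\bel$ assigns a set of rules to each sequence of programs. We identify an atom with the corresponding fact.

The operator $\bel_E$ of \cite{efst02,efst05} is defined as follows. Let $S$ be a consistent set of literals. In a sequence $(P_0,\ldots,P_n)$, a rule of $P_i$ is \emph{rejected} if some unrejected rule of a later program has the complementary head and both bodies are true in $S$. The set $S$ is an \emph{update answer set} if it is an answer set \cite{gl91} of the unrejected rules. Then $\bel_E(P_0,\ldots,P_n)$ consists of the rules true in all update answer sets.

\begin{definition}
A belief operator is \emph{standard} if, for every sequence of definite programs, the atoms it believes are those in the least model of their union.
\end{definition}

Definite rules never conflict, so $\bel_E$ is standard. So are the operator $\bel_\oplus$ of dynamic logic programming \cite{alferes} and classical consequence from the union.

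\subsection{Insertion frames and the language \EKBL}

Let $R$ be a set of rules. The \emph{insertion frame} over $R$ has the events $\{r\}$ with $r\in R$. Its states are the sequences $s=(\mathit{KB},\{r_1\},\ldots,\{r_n\})$, where $\mathit{KB}\subseteq R$ is the initial program. The successors of $s$ are the states $s+r$ obtained by appending an event $\{r\}$. This is the frame for update programs of \cite[Section~4.1]{efst05}, with the stated event class and a belief operator of our choice.

Formulas of \EKBL\ are built from rules with the Boolean connectives ($\fneg$ for negation, $\supset$ for implication) and the CTL operators $\E\X$, $\A\X$, $\E(\cdot\,\U\,\cdot)$, and $\A(\cdot\,\U\,\cdot)$. A rule $r$ holds at $s$ iff $r\in\bel(s)$, and the operators have their usual meaning. In particular, $\E\F\varphi=\E(\top\U\varphi)$ says that finitely many insertions lead to a state satisfying $\varphi$, and $\A\G\varphi=\fneg\E\F\fneg\varphi$. For a fixed frame, \tempevo\ asks whether $s\models\varphi$, given $s$ and $\varphi$.

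\section{Quantification by Events}\label{sec:fo}

In Sections~\ref{sec:fo}--\ref{sec:complexity}, all programs are unary, the frame is the insertion frame over $\Def_1$ with a standard belief operator, and the atomic formulas are atoms. For $\bel_E$ the last convention loses nothing, as a rule is then equivalent to a Boolean combination of atoms. The formulas true in a state depend only on its set $P$ of rules, so we write $P\models\varphi$.

Let $M$ be the least model of $P$ and $\cl(x)$ that of $P\cup\{x\la\}$. We say that $x$ \emph{derives} $y$, written $x\vdash y$, if $y\in\cl(x)$. Put $\up(x)=\cl(x)\setminus M$. Two atoms $x,y$ \emph{touch} if $\up(x)\cap\up(y)\neq\emptyset$. Primed symbols refer to a program $P'$.

Let $P'=P\cup\{r\}$, where $r$ has head $h$. The rule $r$ \emph{fires} if it is a fact or its body atom is in $M$. It \emph{affects} $x$ if it fires or $x$ derives its body atom. We use the following identities throughout:
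\begin{equation}\label{eq:step}
M'=\begin{cases}\cl(h)&\text{if $r$ fires,}\\ M&\text{otherwise,}\end{cases}
\qquad
\cl'(x)=\begin{cases}\cl(x)\cup\cl(h)&\text{if $r$ affects $x$,}\\ \cl(x)&\text{otherwise.}\end{cases}
\end{equation}
In particular, a firing rule can only shrink the sets $\up(x)$.

\begin{example}
The programs $\emptyset$ and $\{a\la x,\ b\la x\}$ have the same classical consequences over $\{a,b\}$. Only the second satisfies $\E\X(a\wedge b)$. So a formula can detect an atom that it does not mention.
\end{example}

\subsection{The structure associated with a program}

Our formulas mention the following distinct atoms, which we call \emph{named}: a \emph{probe} $q$, an \emph{anchor} $t$, two \emph{guards} $u_1,u_2$, a finite set $\Lambda$ of \emph{labels}, and a finite set $K$ of at least three \emph{pebbles}. Put $C=\{t,u_1,u_2\}\cup\Lambda$.

\begin{definition}
Let $N(x)=\cl(x)\setminus(\cl(u_1)\cup\cl(u_2))$. The structure $\mathfrak B(P)$ has the universe $D(P)=\{x\mid x\vdash t,\ x\nvdash q\}$ and, for each label $\lambda$, the binary relation
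\[
\lambda(x,y)\quad\text{iff}\quad N(x)\cap N(y)\cap N(\lambda)\neq\emptyset .
\]
\end{definition}

Note that $N(x)\subseteq\up(x)$, and that $D(P)$ is finite if $t\notin M$. Define
\begin{align*}
[a\vdash b]&=\A\X(a\supset b),\\
\mathit{touch}(a,b)&=\E\X(\fneg q\wedge[a\vdash q]\wedge[b\vdash q]),\\
\mathit{meet}(a,b,c)&=\E\X([a\vdash q]\wedge[b\vdash q]\wedge[c\vdash q]\wedge\fneg[u_1\vdash q]\wedge\fneg[u_2\vdash q]).
\end{align*}

\begin{lemma}\label{lem:tests}
\begin{enumerate}
\item $P\models[a\vdash b]$ iff $a\vdash b$.
\item If neither $a$ nor $b$ derives $q$, then $P\models\mathit{touch}(a,b)$ iff $a$ and $b$ touch.
\item If none of $a,b,c,u_1,u_2$ derives $q$, then $P\models\mathit{meet}(a,b,c)$ iff $N(a)\cap N(b)\cap N(c)\neq\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a\vdash b$, every model of $P$ containing $a$ contains $b$. Otherwise, inserting the fact $a$ refutes $a\supset b$. This gives Part~1.

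For the if direction of Parts~2 and~3, insert $q\la z$ with $z$ in the respective intersection. Conversely, a witnessing rule must affect $a,b$ (and $c$), and its head must derive $q$. In Part~2 it does not fire, since $q$ stays false. In Part~3 it affects neither guard, so again it does not fire. In both cases its body atom lies in the intersection. \qed
\end{proof}

\subsection{Placing pebbles}

Pebbles will serve as variables: the rule $h\la p$ assigns $h$ to $p$. A formula cannot prescribe which rule is inserted. The next condition ensures that every rule with the right visible effect amounts to such an assignment.

\begin{definition}
Let $J\subseteq K$. A program is \emph{$J$-separated} if
\begin{description}
\item[\rm(S1)] no member of $C\cup J$ belongs to $M$ or derives $q$, and
\item[\rm(S2)] no atom $x$ with $x\nvdash q$ touches both a pebble $p\in J$ and a member of $(C\cup J)\setminus\{p\}$.
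\end{description}
\end{definition}

By (S1), every member of $C\cup J$ touches itself and every element of $D(P)$ touches $t$. By (S2), a pebble $p\in J$ then touches no other member of $C\cup J$. In particular, $p\nvdash t$. Let
\[
\mathit{place}_p=\fneg t\wedge[p\vdash t]\wedge\fneg[p\vdash q].
\]

\begin{lemma}\label{lem:place}
Let $P$ be $J$-separated and $p\in J$.
\begin{enumerate}
\item For each $h\in D(P)$, we have $P\cup\{h\la p\}\models\mathit{place}_p$.
\item Suppose that $P'=P\cup\{r\}$ satisfies $\mathit{place}_p$, and let $h$ be the head of $r$. Then $h\in D(P)\subseteq D(P')$, $p\in D(P')\setminus D(P)$, and $P'$ is $(J\setminus\{p\})$-separated. The map from $\mathfrak B(P')$ onto $\mathfrak B(P)$ which fixes $D(P)$ and sends all other elements to $h$ preserves and reflects every relation.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~1 follows from (\ref{eq:step}) and (S1).

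In Part~2, the rule must affect $p$, and $h$ must derive $t$ but not $q$. Thus $h\in D(P)$, and the same atoms derive $q$ in $P$ and in $P'$. Since $t\notin M'$, the rule does not fire. So $M'=M$, and the body atom of $r$ lies in $\up(p)$.

Put $W=(C\cup J)\setminus\{p\}$, and let $x\nvdash q$ be affected by $r$. In $P$, the atom $x$ touches $p$, and hence no member of $W$. It follows that $x\notin W\cup D(P)$. So the closures of all atoms in $W\cup D(P)$ are unchanged, and
\[
\up'(x)\cap\up'(v)=\up(h)\cap\up(v)\qquad\text{for all }v\in W .
\]
In $P'$, therefore, $x$ touches the same members of $W$ as $h$. This gives (S2) for $J\setminus\{p\}$, and (S1) is clear. The atoms $x$ just considered are exactly the elements of $D(P')\setminus D(P)$, and $p$ is one of them. For a label $\lambda$ we have $N'(\lambda)=N(\lambda)\subseteq\up(\lambda)$, so $N'(x)\cap N'(\lambda)=N(h)\cap N(\lambda)$. This proves the last assertion. \qed
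\end{proof}

Consider equality-free first-order formulas over $\Lambda$ whose variables are pebbles, with a different pebble for each quantifier. Translate them by keeping the Boolean connectives and setting
\[
\lambda(p,p')^\#=\mathit{meet}(p,p',\lambda),\qquad
(\exists p\,\chi)^\#=\E\X(\mathit{place}_p\wedge\chi^\#).
\]

\begin{lemma}\label{lem:fo}
Let $P$ be $J$-separated, and let the bound variables of $\chi$ lie in $J$ and its free variables in $D(P)$. Then $P\models\chi^\#$ iff $\chi$ is true in $\mathfrak B(P)$ when each free variable denotes itself.
\end{lemma}

\begin{proof}
We use induction on $\chi$.

\smallskip\noindent{\sc Induction Base.} Elements of $D(P)\cup C$ do not derive $q$, so Part~3 of Lemma~\ref{lem:tests} applies.

\smallskip\noindent{\sc Induction Step.} The Boolean cases are immediate. For $\exists p\,\chi$, let $P'$ and $h$ be as in Part~2 of Lemma~\ref{lem:place}. By the induction hypothesis, $P'\models\chi^\#$ iff $\chi$ is true in $\mathfrak B(P')$. A surjection that preserves and reflects all relations does the same for equality-free formulas. Hence $P'\models\chi^\#$ iff $\chi$ is true in $\mathfrak B(P)$ with $p$ denoting $h$. By Part~1 of that lemma, every $h\in D(P)$ arises in this way. \qed
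\end{proof}

\subsection{Clean programs}

In order to extend $\mathfrak B(P)$ later, we need three further conditions.

\begin{definition}
A program is \emph{clean} if it is $K$-separated and
\begin{description}
\item[\rm(C1)] no atom that derives $t$ derives $q$ or a label;
\item[\rm(C2)] if $v\vdash v'$ for distinct $v,v'\in C$, then $v$ is a label and $v'$ is a guard;
\item[\rm(C3)] $N(t)\cap N(\lambda)=\emptyset$ for each label $\lambda$.
\end{description}
\end{definition}

The empty program is clean.

\begin{lemma}\label{lem:clean}
There is a $\U$-free formula that holds exactly at the clean programs.
\end{lemma}

\begin{proof}
Condition (S1) is expressed by $\eta=\bigwedge_{v\in C\cup K}(\fneg v\wedge\fneg[v\vdash q])$. Assume that it holds. Then (C2) is a conjunction of formulas $\fneg[v\vdash v']$, and (C3) is a conjunction of formulas $\fneg\mathit{meet}(t,t,\lambda)$. By (\ref{eq:step}), (C1) is the conjunction of $\A\X\fneg(t\wedge v)$ over $v\in\Lambda\cup\{q\}$.

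We claim that (S2) fails iff
\[
P\models\E\X(\eta\wedge\mathit{touch}(p',p)\wedge\mathit{touch}(p',v))
\]
for some pairwise distinct $p,p'\in K$ and $v\in C\cup K$.

\smallskip\noindent\emph{Only-if part.} Let $x\nvdash q$ touch $p$ and $v$. Choose a pebble $p'\notin\{p,v\}$ and insert $x\la p'$. This changes neither $M$ nor the set of atoms deriving $q$, so $\eta$ still holds. Now $p'$ touches both $p$ and $v$.

\smallskip\noindent\emph{If part.} Suppose that (S2) holds and that a rule with head $h$ witnesses the formula. In $P$, the sets $\up(p')$, $\up(p)$, $\up(v)$ are pairwise disjoint. Hence the rule does not fire, and it affects at most one of $p',p,v$. Since $p'$ comes to touch both of the others, the affected atom is $p'$. Thus $h$ touches $p$ and $v$ in $P$, and $h\nvdash q$ by $\eta$. This contradicts (S2). \qed
\end{proof}

\section{Storing Numbers}\label{sec:numbers}

Inserting rules can remove pairs from the relations of $\mathfrak B(P)$. For instance, the fact $z$ removes $z$ from all sets $N(x)$. The guards protect against this. If $z$ derives both guards, then removing $z$ from $N(x)$ forces one guard to derive the other, which violates (C2).

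\subsection{Permanent extensions}

An atom is \emph{fresh} if it is not named and has not been used so far.

\begin{lemma}\label{lem:ext}
Let $P$ be clean and $Y$ a finite set of fresh atoms. Let $\Theta$ be a set of triples $(\lambda,x,y)$, where $\lambda\in\Lambda$ and $x,y\in(D(P)\setminus\cl(t))\cup Y$. Obtain $P'$ from $P$ by adding $t\la y$ for all $y\in Y$ and, for each triple with its own fresh atom $z$, the rules
\[
z\la\lambda,\qquad z\la x,\qquad z\la y,\qquad u_1\la z,\qquad u_2\la z .
\]
\begin{enumerate}
\item $P'$ is clean, and $D(P')=D(P)\cup Y$.
\item $\lambda(x',y')$ holds in $\mathfrak B(P')$ iff it holds in $\mathfrak B(P)$, or there is a triple $(\lambda,x,y)\in\Theta$ such that each of $x',y'$ derives $x$ or $y$ in $P$.
\item If $P''\supseteq P'$ is clean and $(\lambda,x,y)\in\Theta$, then $\lambda(x,y)$ holds in $\mathfrak B(P'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
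Put $Q=\cl(u_1)\cup\cl(u_2)$. By (C2) and the assumption on $\Theta$, the set $Q\cup\cl(t)$ contains no body atom of a new rule. So $M$ and the closures of $t,u_1,u_2$ are unchanged. For the atoms $z$ we have $\cl'(z)=\{z\}\cup Q$. For any other atom $a$, let $Z(a)$ be the set of those $z$ whose triple has an entry in $\cl(a)$. Then $\cl'(a)$ consists of $\cl(a)\cup Z(a)$, together with $Q$ if $Z(a)\neq\emptyset$, and with $\cl(t)$ if $a\in Y$.

\smallskip\noindent\emph{Part 1.} Neither $q$ nor a label lies in $Q\cup\cl(t)$, and $t\notin Q$. Hence the atoms deriving $q$, or a given label, are the same as before, and those deriving $t$ are joined by $Y$. This gives $D(P')=D(P)\cup Y$ as well as (S1), (C1), and (C2). Condition (C3) follows from $N'(t)=N(t)$ and $N'(\lambda)=N(\lambda)\cup Z(\lambda)$.

For (S2), let $a\nvdash q$ touch a pebble in $P$; this includes the case that $a$ is a pebble. Then $a$ is not fresh and touches no member of $C$. So it derives no entry of a triple, and $\up'(a)=\up(a)$. Every set $\up(x)$ grows only by fresh atoms and by atoms from $\up(t)\cup\up(u_1)\cup\up(u_2)$, none of which lies in $\up(a)$. Thus $a$ touches the same atoms as before. It follows that no further atom comes to touch a pebble, and that (S2) is preserved.

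\smallskip\noindent\emph{Part 2.} By (C2), $Z(\lambda)$ consists of the atoms $z$ whose triple has label $\lambda$. Let $x'\in D(P')$. It derives no label, so the atom $z$ of $(\lambda,x,y)$ is in $Z(x')$ iff $x'$ derives $x$ or $y$ in $P$. By (C3),
\[
N'(x')\cap N'(\lambda)=(N(x')\cap N(\lambda))\cup(Z(x')\cap Z(\lambda)).
\]
The first part is empty for $x'\in Y$, and it never contains an atom $z$. The claim follows.

\smallskip\noindent\emph{Part 3.} In $P''$, the atoms $x,y$ derive $t$, so they lie in $D(P'')$ by (C1). Each of $x,y,\lambda$ derives the atom $z$ of the triple. If a guard derived $z$, it would derive the other guard, contrary to (C2). So $z$ witnesses $\lambda(x,y)$. \qed
\end{proof}

\subsection{Codes}

Fix $n\geq1$. Consider the relational signature consisting of $\mathit{Eq}$, $\mathit{Zero}$, $\mathit{Succ}$, $\mathit{Less}$, $\mathit{Add}$, $\mathit{Mul}$, and unary symbols $\Val_1,\ldots,\Val_n$. For $\bar m=(m_1,\ldots,m_i)$ with $1\leq i\leq n$ and for $\ell\geq\max\bar m$, let $\mathfrak N_\ell(\bar m)$ be the following structure on $\{0,\ldots,\ell\}$. The first six symbols denote equality, zero, successor, order, and the graphs of addition and multiplication. Furthermore, $\Val_j=\{m_j\}$ for $j\leq i$, and $\Val_j=\emptyset$ for $j>i$.

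We use the labels $\num$, $\tup$, and $\lambda_{R,j}$ for each relation symbol $R$ and each of its argument positions $j$. Inside $\mathfrak B(P)$, define a structure $\mathfrak A(P)$ with the universe $\{x\mid\num(x,x)\}$ and the relations
\begin{equation}\label{eq:interp}
R(x_1,\ldots,x_k)\quad\text{iff}\quad\exists w\,\Bigl(\tup(w,w)\wedge\bigwedge_{j=1}^k\lambda_{R,j}(x_j,w)\Bigr).
\end{equation}

\begin{definition}
A program $P$ \emph{codes} $\bar m$ if it is clean, no element of $\mathfrak B(P)$ satisfies both $\num(x,x)$ and $\tup(x,x)$, and there is a surjection $\nu$ from $\mathfrak A(P)$ onto some $\mathfrak N_\ell(\bar m)$ which preserves and reflects all relations. Such a code is \emph{sealed} if every tuple coded by a program $P''\supseteq P$ begins with $\bar m$.
\end{definition}

By convention, the empty program is the only code of the empty tuple. It is sealed.

\begin{lemma}\label{lem:code}
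If $K$ is large enough, then for $1\leq i\leq n$ one can construct a $\U$-free formula $\code_i$ that holds exactly at the codes of tuples of length $i$.
\end{lemma}

\begin{proof}
Among finite structures, the isomorphic copies of the $\mathfrak N_\ell(m_1,\ldots,m_i)$ are defined by a first-order sentence. It says that $\mathit{Less}$ is a nonempty linear order with least element $\mathit{Zero}$ and successor relation $\mathit{Succ}$, that $\mathit{Add}$ and $\mathit{Mul}$ obey their recursion equations, that $\mathit{Eq}$ is equality, and that each $\Val_j$ has the required size. Replace equality by $\mathit{Eq}$ and add that $\mathit{Eq}$ is a congruence. The resulting equality-free sentence expresses the existence of $\nu$.

Rewrite it over $\Lambda$ by (\ref{eq:interp}), relativizing its quantifiers to $\num(x,x)$, and add the disjointness of $\num$ and $\tup$. Now apply Lemma~\ref{lem:fo}, and conjoin the formula of Lemma~\ref{lem:clean}. The first-order sentence does not depend on $K$, so $K$ can be chosen to contain its variables. \qed
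\end{proof}

We do not need a formula that recognizes sealed codes. It suffices that every code, sealed or not, can be continued to a sealed one.

\begin{lemma}\label{lem:seal}
Let $P$ code a tuple $\bar m$ of length $i$, where $0\leq i<n$, and let $m\in\mathbb N$. Then some $P'\supseteq P$ is a sealed code of $(\bar m,m)$. For $P=\emptyset$, it can be computed from $m$.
\end{lemma}

\begin{proof}
Take $\nu$ and $\ell$ from the definition; if $P=\emptyset$, let $\nu$ be empty and $\ell=0$. Put $\ell'=\max(\ell,m)$ and $\mathfrak N'=\mathfrak N_{\ell'}(\bar m,m)$. Enlarge the universe of $\mathfrak A(P)$ to a set $A'$ by one fresh atom for each number up to $\ell'$ that is not a value of $\nu$, and extend $\nu$ accordingly.

Let $\Theta$ contain $(\num,x,x)$ for every $x\in A'$. For every symbol $R$ and \emph{every} tuple $\bar x$ over $A'$ such that $R(\nu(\bar x))$ holds in $\mathfrak N'$, take a fresh atom $w_{R,\bar x}$ and add the triples
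\[
(\tup,w_{R,\bar x},w_{R,\bar x})\qquad\text{and}\qquad(\lambda_{R,j},x_j,w_{R,\bar x})\quad\text{for all }j .
\]
Let $Y$ be the set of all fresh atoms chosen. By (C3), $t$ derives no element of $\mathfrak A(P)$. Hence Lemma~\ref{lem:ext} applies and yields a clean program $P'$.

Suppose that $x'\in D(P)$ derives an element $x$ of $\mathfrak A(P)$. Then $N(x)\subseteq N(x')$. So $x'$ also belongs to $\mathfrak A(P)$, and $\mathit{Eq}(x,x)$ implies $\mathit{Eq}(x',x)$. In $P$, an atom of $Y$ neither derives nor is derived by any other element of $D(P')$. We obtain:
\begin{quote}
$(*)$ If $x'\in D(P')$ derives $x\in A'$ in $P$, then $x'\in A'$ and $\nu(x')=\nu(x)$.
\end{quote}

Now apply Part~2 of Lemma~\ref{lem:ext}. By $(*)$, the universe of $\mathfrak A(P')$ is $A'$. The elements with $\tup(w,w)$ are the old such elements and the atoms $w_{R,\bar x}$, and none of them is in $A'$. By $(*)$ again, an old one derives no entry of a triple. It thus witnesses in (\ref{eq:interp}) the same tuples as before, and the images of these under $\nu$ lie in the respective relations of $\mathfrak N'$. The atom $w_{R,\bar x}$ witnesses $R(\bar x)$. Beyond that, it witnesses only tuples $R(\bar x')$ where each $x'_j$ derives $x_j$, so that $\nu(\bar x')=\nu(\bar x)$. Consequently $\nu$ preserves and reflects all relations, and $P'$ codes $(\bar m,m)$.

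Finally, let $P''\supseteq P'$ be a code, with the map $\nu''$. Every element and every related tuple of $\mathfrak A(P')$ has been recorded in $\Theta$. By Part~3 of Lemma~\ref{lem:ext}, inclusion is therefore a homomorphism from $\mathfrak A(P')$ to $\mathfrak A(P'')$. As it preserves $\mathit{Zero}$ and $\mathit{Succ}$, induction on $\nu(x)$ gives $\nu''(x)=\nu(x)$ for all $x\in A'$. As it preserves $\Val_1,\ldots,\Val_{i+1}$, the tuple coded by $P''$ begins with $(\bar m,m)$. \qed
\end{proof}

\section{Complexity}\label{sec:complexity}

\emph{True arithmetic} is the set of first-order sentences true in $(\mathbb N,+,\cdot)$.

\begin{theorem}\label{thm:main}
Consider the insertion frame over the unary rules on infinitely many atoms, with any standard belief operator and with atoms as atomic formulas.
\begin{enumerate}
\item \tempevo\ is many-one equivalent to true arithmetic. Hardness holds for the empty initial program and formulas whose only temporal operators are $\E\X$, $\A\X$, and $\E\F$.
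\item For every $k\geq1$, there is such a formula $\varphi_k$, with $k$ occurrences of $\E\F$, for which $\{P\mid P\models\varphi_k\}$ is $\Sigma^0_k$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Membership.} Adding a tautology $a\la a$ to a program changes no present or future least model, and hence the truth value of no formula. Considering the path that inserts $a\la a$ forever, we see that $\A(\varphi\U\psi)$ is equivalent to $\psi$. The other operators quantify over finite sequences of rules, and least models are computable. So ``$P\models\varphi$'' translates effectively into a sentence of arithmetic.

Truth is invariant under renaming atoms that do not occur in the formula. To evaluate $\E\X\varphi$ at $P$, it thus suffices to try the rules over the atoms of $P$ and $\varphi$ and two further atoms. Hence $\U$-free formulas define decidable sets of programs.

\medskip
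\noindent\emph{Hardness.} Every recursively enumerable relation is Diophantine, effectively so \cite{mat}. Break the polynomial equation into relational atoms, and bound all its unknowns by one new variable. In this way, every sentence of arithmetic can be effectively brought into the form $\Phi_0$, where
\[
\Phi_n=\theta(m_1,\ldots,m_n),\qquad
\Phi_i(m_1,\ldots,m_i)=\exists m_{i+1}\,\fneg\Phi_{i+1}(m_1,\ldots,m_{i+1}),
\]
and $\theta$ is an equality-free formula over our six arithmetical symbols whose quantifiers are bounded by $m_n$. Likewise, every $\Sigma^0_k$ set is defined by some $\Phi_1(m_1)$ with $n=k+1$. The formula $\theta(\bar m)$ has the same truth value in $\mathbb N$ and in every $\mathfrak N_\ell(\bar m)$.

Let $\psi_n$ be the translation, by (\ref{eq:interp}) and Lemma~\ref{lem:fo}, of the statement that $\mathfrak A(P)$ satisfies $\exists\bar x\,(\bigwedge_j\Val_j(x_j)\wedge\theta(\bar x))$. Here $K$ is taken large enough for this sentence and for Lemma~\ref{lem:code}. For $i<n$, put
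\[
\psi_i=\E\F(\code_{i+1}\wedge\fneg\psi_{i+1}).
\]
We prove by downward induction on $i$ that, whenever $P$ codes a tuple $\bar m$ of length $i$,
\begin{enumerate}
\item[(a)] $\Phi_i(\bar m)$ implies $P\models\psi_i$, and
\item[(b)] if $P$ is sealed, then $P\models\psi_i$ implies $\Phi_i(\bar m)$.
\end{enumerate}

\noindent{\sc Induction Base} ($i=n$). By Lemma~\ref{lem:fo} and the properties of $\nu$, we have $P\models\psi_n$ iff $\theta(\bar m)$ is true.

\smallskip
\noindent{\sc Induction Step} ($i<n$). For (a), choose $m$ such that $\Phi_{i+1}(\bar m,m)$ is false. By Lemma~\ref{lem:seal}, some $P'\supseteq P$ is a sealed code of $(\bar m,m)$. By (b) for $i+1$, we have $P'\not\models\psi_{i+1}$. Since $P'$ is reached from $P$ by finitely many insertions, $P\models\psi_i$.

For (b), let $P'\supseteq P$ satisfy $\code_{i+1}\wedge\fneg\psi_{i+1}$. As $P$ is sealed, $P'$ codes $(\bar m,m)$ for some $m$. By (a) for $i+1$, which does not require $P'$ to be sealed, $\Phi_{i+1}(\bar m,m)$ is false. Hence $\Phi_i(\bar m)$ is true.

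\smallskip
For $i=0$ we obtain that $\emptyset\models\psi_0$ iff $\Phi_0$ is true, which proves Part~1. For Part~2, let $\Phi_1$ define a $\Sigma^0_k$-complete set, and take $\varphi_k=\psi_1$. From $m$ we can compute a sealed code of $(m)$, and this code satisfies $\psi_1$ iff $\Phi_1(m)$ is true. Conversely, $\psi_n$ and the formulas $\code_i$ define decidable sets, so by induction $\psi_{n-j}$ defines a $\Sigma^0_j$ set for $1\leq j\leq k$. \qed
\end{proof}

Strong equivalence of states is easy in this frame. By (\ref{eq:step}), two programs have the same least models under all further events iff they have the same $M$ and the same relation $\vdash$, which can be tested in polynomial time.

\subsection{Finite alphabets}

Over a finite alphabet there are finitely many unary programs, and \tempevo\ is decidable. However, no computable alphabet size is representative of all larger ones.

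\begin{corollary}\label{cor:cutoff}
For insertion of unary rules under a standard belief operator, the following problem is $\Pi^0_1$-complete: given a $\U$-free formula $\chi$, does $\emptyset\models\A\G\chi$ hold over every finite alphabet containing the atoms of $\chi$? Consequently, no computable function of $\chi$ bounds the size of the smallest alphabet on which $\A\G\chi$ fails, when there is one.
\end{corollary}

\begin{proof}
Membership is clear. For hardness, write a given $\Sigma^0_1$ sentence as $\Phi_0$ with $n=1$, and let $\chi=\code_1\supset\psi_1$. The proofs of Lemmas~\ref{lem:tests}--\ref{lem:clean} and~\ref{lem:code} use no fresh atoms, so they are valid over every alphabet containing the named ones. Whether a program is a code does not depend on unused atoms. Hence $\A\G\chi$ fails over some finite alphabet iff some program codes a tuple $(m)$ with $\theta(m)$ false. By Lemma~\ref{lem:seal}, this happens iff $\Phi_0$ is true. A computable bound would make the problem decidable. \qed
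\end{proof}

\subsection{Decidable fragments}

\begin{theorem}\label{thm:fragments}
In the setting of Theorem~\ref{thm:main}, \tempevo\ is in {\rm PSPACE} for $\U$-free formulas, and also for $\X$-free formulas.
\end{theorem}

\begin{proof}
For $\U$-free formulas, the procedure in the membership proof above stores one additional rule per level of recursion. It therefore runs in polynomial space.

Now let the formula be $\X$-free, with set of atoms $V$. The \emph{view} of a program consists of the set $M\cap V$ of true atoms and the restriction of $\vdash$ to $V$. Let $H\subseteq V$ contain the true atoms and be closed under $\vdash$. A \emph{move} at a view is one of the following operations:
\begin{itemize}
\item make $H$ the set of true atoms and add $V\times H$ to $\vdash$; or
\item add $G\times H$ to $\vdash$, where $G\subseteq V$ contains no true atom and is closed under the converse of $\vdash$.
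\end{itemize}
By (\ref{eq:step}), every insertion performs a move, with $H=\cl(h)\cap V$ and with $G$ the set of affected atoms in $V$.

Conversely, any move can be carried out from any program with the given view. Take fresh atoms $x,y$. Insert $v\la y$ for all $v\in H$ and, for a move of the second kind, $x\la v$ for all $v\in G$. None of these insertions changes the view. Then insert the fact $y$ or the rule $y\la x$, respectively.

Recall that $\A(\varphi\U\psi)$ is equivalent to $\psi$. By induction, the truth of an $\X$-free formula over $V$ depends only on the view. Indeed, $\E(\varphi\U\psi)$ holds iff some sequence of moves leads through views satisfying $\varphi$ to a view satisfying $\psi$. Views only grow, so at most $|V|^2+|V|$ moves are needed. A recursive depth-first search evaluates the formula in polynomial space. \qed
\end{proof}

\section{Larger Classes of Rules}\label{sec:rich}

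We now use $\bel_E$ and allow arbitrary rules as atomic formulas. The identities (\ref{eq:step}) are no longer available, and rules may be rejected.

\begin{theorem}\label{thm:rich}
Let $R$ be $\Def_b$ with $2\leq b\leq\infty$, or $\Nor_b$ or $\Ext_b$ with $3\leq b\leq\infty$, over infinitely many atoms. In the insertion frame over $R$ with $\bel_E$, it is undecidable whether a given formula holds at the empty initial program.
\end{theorem}

\subsection{The permanent content of a state}

In this section, an \emph{interpretation} is a finite consistent set of literals if $R=\Ext_b$, and a finite set of atoms otherwise. An interpretation $S$ \emph{tolerates} a rule if its body is false in $S$, or if the rule has a head $L$ such that $L\in S$ or $\neg L\in S$. Let $\Mod(s)$ be the set of interpretations tolerating all rules of the state $s$. It does not depend on their order.

\begin{lemma}\label{lem:perm}
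$s\models\A\G r$ iff the rule $r$ is true in every member of $\Mod(s)$.
\end{lemma}

\begin{proof}
\emph{If part.} Let $S$ be an update answer set of $s$ or of a descendant. It satisfies every unrejected rule. A rejected rule is opposed by an unrejected one with a true body, whose head thus lies in $S$. Hence $S\in\Mod(s)$.

\smallskip\noindent\emph{Only-if part.} Given $S\in\Mod(s)$, insert its literals as facts, one at a time. These facts are not rejected, and they reject every rule with a true body whose head is outside $S$. No constraint has a true body. So $S$ is an update answer set of the resulting state, and $r$ is true in $S$. \qed
\end{proof}

Tolerating a rule is a disjunction of \emph{conditions}, one for each body element and one for the head, if present. Each condition concerns a single atom $a$. We call it \emph{positive} if it is satisfied when $a\in S$.

\subsection{The reduction}

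A \emph{tile system} is a finite set $T$ with relations $H,V\subseteq T^2$ of horizontal and vertical compatibility. Gurevich and Koryakov \cite{gk} proved that no decidable set contains all systems having a doubly periodic tiling of $\mathbb Z^2$ and excludes all systems having no tiling of $\mathbb Z^2$. By compactness, a tiling of $\mathbb N^2$ yields one of $\mathbb Z^2$.

A \emph{sort} is a triple $\sigma=(i,j,\tau)\in\mathbb Z_2\times\mathbb Z_2\times T$. Write $\sigma\to_H(i+1,j,\tau')$ if $(\tau,\tau')\in H$, and $\sigma\to_V(i,j+1,\tau')$ if $(\tau,\tau')\in V$. Let $\to$ be the union of these relations. The formula will mention an atom $o$ and atoms $p_\sigma,p'_\sigma,t_\sigma,n_{\sigma\rho}$ for all sorts $\sigma,\rho$.

We call $p_\sigma,p'_\sigma$ \emph{switches}, and say that $\sigma$ is \emph{on} in $S$ if both belong to $S$. Let $Z$ be the set of interpretations in which all sorts are on, and $Z_\sigma$ the set of those in which exactly $\sigma$ is on. If $Y$ is one of these sets, let $[Y:a]$ say that all members of $\Mod(s)\cap Y$ contain $a$, and let $[Y:\bot]$ say that there is no such member. Each $Y$ is a finite union of sets described by rule bodies. By Lemma~\ref{lem:perm}, both statements are therefore finite conjunctions of formulas $\A\G r$. Put
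\begin{gather*}
\mathit{mark}_\sigma=[Z_\sigma:t_\sigma]\wedge\fneg[Z_\sigma:\bot],\qquad O=[Z:o],\qquad \Nb_{\sigma\rho}=[Z:n_{\sigma\rho}],\\
\exists_\sigma\chi=\E\X(\mathit{mark}_\sigma\wedge\chi),\qquad
\forall_\sigma\chi=\A\X(\mathit{mark}_\sigma\supset\chi).
\end{gather*}
Let $\Gamma$ be the conjunction of the following formulas.
\begin{description}
\item[\rm(T0)] $\fneg[Z:t_\sigma]$, for every sort $\sigma$.
\item[\rm(T1)] $\bigvee_\sigma\exists_\sigma O$.
\item[\rm(T2)] For every sort $\sigma$ and every $\Delta\in\{H,V\}$,
\[
\forall_\sigma\Bigl(\bigl(O\vee\bigvee_{\rho\to\sigma}\exists_\rho\Nb_{\rho\sigma}\bigr)\supset\bigvee_{\sigma\to_\Delta\rho}\exists_\rho\Nb_{\sigma\rho}\Bigr).
\]
\item[\rm(T3)] Whenever $\alpha\to_H\beta$, $\alpha\to_V\gamma$, and $\gamma\to_H\delta$,
\[
\forall_\beta\forall_\delta\bigl(\xi_{\beta\delta}\vee\forall_\alpha\forall_\gamma\fneg(\Nb_{\alpha\beta}\wedge\Nb_{\alpha\gamma}\wedge\Nb_{\gamma\delta})\bigr),
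\]
where $\xi_{\beta\delta}$ is $\Nb_{\beta\delta}$ if $\beta\to_V\delta$, and is false otherwise.
\end{description}
Nested quantifiers in $\Gamma$ always have distinct sorts.

\begin{lemma}\label{lem:sound}
If some state $s$ satisfies $\Gamma$, then the system tiles $\mathbb N^2$.
\end{lemma}

\begin{proof}
A \emph{$\sigma$-element} is a rule $e\in R$ such that $s+e\models\mathit{mark}_\sigma$ and every interpretation in which $\sigma$ is not on tolerates $e$. We regard the sort as part of the element. Let $s'$ arise from $s$ by inserting elements of sorts other than $\sigma$. Then $\Mod(s')\cap Z_\sigma=\Mod(s)\cap Z_\sigma$. So at $s'$, every $\sigma$-element is an admissible choice for $\forall_\sigma$ and $\exists_\sigma$.

Conversely, let $r\in R$ be any rule with $s'+r\models\mathit{mark}_\sigma$. We claim:
\begin{quote}
$(**)$ Some $\sigma$-element $e$ satisfies $\Mod(s'+e)\cap Z\subseteq\Mod(s'+r)\cap Z$.
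\end{quote}
Note that $s+r\models\mathit{mark}_\sigma$. Choose $S\in\Mod(s+r)\cap Z_\sigma$ and a condition of $r$ that $S$ satisfies. If it belongs to a body element $B$, let $e$ be the constraint $\la p_\sigma,p'_\sigma,B$. If it belongs to the head $L$, let $e$ be $L\la p_\sigma,p'_\sigma$. Then $S$ tolerates $e$, and every interpretation with $\sigma$ on that tolerates $e$ also tolerates $r$. This proves $(**)$, provided that $e\in R$.

For $R=\Def_b$ we must check that the head can be chosen. Let $S_0\subseteq S$ be the least model of the rules of $s$ that contains the switches in $S$. It lies in $Z_\sigma$ and is contained in every member of $\Mod(s)\cap Z$. By (T0), $t_\sigma\notin S_0$, so $S_0$ violates $r$. Hence the body of $r$ is true in $S$, and its head belongs to $S$.

For a $\sigma$-element $e$ and a $\rho$-element $f$, call $f$ a \emph{$\Delta$-successor} of $e$ if $\sigma\to_\Delta\rho$ and $s+e+f\models\Nb_{\sigma\rho}$. Call $f$ \emph{good} if $s+f\models O$ or $f$ is a successor of some element. The formulas $O$ and $\Nb_{\sigma\rho}$ stay true when $\Mod\cap Z$ shrinks. By (T1) and $(**)$, there is a good element $e_{0,0}$. By (T2) and $(**)$, every good element has an $H$-successor and a $V$-successor, which are again good.

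Choose $e_{0,j+1}$ as a $V$-successor of $e_{0,j}$, and $e_{i+1,j}$ as an $H$-successor of $e_{i,j}$. We show by induction on $i$ that $e_{i,j+1}$ is a $V$-successor of $e_{i,j}$. For the step, apply (T3) to the sorts $\alpha,\beta,\gamma,\delta$ of $e_{i,j}$, $e_{i+1,j}$, $e_{i,j+1}$, $e_{i+1,j+1}$. After the elements of sorts $\beta,\delta$ have been inserted, the other two refute the second disjunct. So $\xi_{\beta\delta}$ holds, as required. The tiles in the sorts of the $e_{i,j}$ thus form a tiling. \qed
\end{proof}

\begin{lemma}\label{lem:complete}
If the system has a doubly periodic tiling, then $\emptyset\models\E\F\Gamma$.
\end{lemma}

\begin{proof}
The tiling gives a tiling of a torus $\mathbb Z_g^2$ with $g$ even. Each cell $c$ has a sort $\sigma(c)$, given by its parities and its tile. Take a fresh atom $x_c$ for every cell. An implication $a\wedge a'\Rightarrow h$ is represented by the rule $h\la a,a'$ if $R=\Def_b$, and by the constraint $\la a,a',\naf h$ otherwise; the same goes for a single premise. Let $s_0$ result from inserting the implications
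\[
x_{(0,0)}\Rightarrow o,\qquad x_c\Rightarrow t_{\sigma(c)},\qquad x_c\wedge x_d\Rightarrow n_{\sigma(c)\sigma(d)},
\]
for all cells $c$, where $d$ is the right or the upper neighbor of $c$. Put $X_\sigma=\{t_\sigma\}\cup\{x_c\mid\sigma(c)=\sigma\}$.

Suppose that $s_i=s_{i-1}+r_i$ satisfies $\mathit{mark}_{\sigma_i}$ for $i=1,\ldots,k$, where the $r_i$ are arbitrary rules of $R$ and the sorts $\sigma_i$ are distinct. Let $W_i$ be the set of atoms on which $r_i$ has a positive condition. We prove by induction on $k$ that
\begin{enumerate}
\item[(a)] $\emptyset\neq W_i\subseteq X_{\sigma_i}$ for all $i\leq k$, and
\item[(b)] $\Mod(s_k)\cap Z$ consists of the members of $\Mod(s_0)\cap Z$ that meet each of $W_1,\ldots,W_k$.
\end{enumerate}
The case $k=0$ is trivial. Let $k>0$ and $\sigma=\sigma_k$. Note that an interpretation meeting $W_i$ tolerates $r_i$.

Take $S\in\Mod(s_k)\cap Z$ and a condition of $r_k$, on an atom $a$, which $S$ satisfies. Delete from $S$ the atoms of $X_\sigma$ and, for each $\rho\neq\sigma$, one switch of $\rho$ that is different from $a$. The result satisfies the implications of $s_0$ and meets $W_1,\ldots,W_{k-1}$. So it lies in $\Mod(s_{k-1})\cap Z_\sigma$. As it lacks $t_\sigma$, it does not tolerate $r_k$. Hence $a$ has been deleted, that is, $a\in S\cap X_\sigma$, and the condition is positive. This proves (b).

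If $r_k$ has a positive condition, then the set of all atoms occurring in $s_k$ or $\Gamma$ belongs to $\Mod(s_k)\cap Z$ and satisfies every such condition. The same argument, applied to this set, gives $W_k\subseteq X_\sigma$. Finally, suppose that $W_k=\emptyset$. Then none of $r_1,\ldots,r_k$ has a positive condition on $X_\sigma$. Deleting $X_\sigma$ from a member of $\Mod(s_k)\cap Z_\sigma$ thus gives another member, which lacks $t_\sigma$. This contradicts $\mathit{mark}_\sigma$ and proves (a).

For fixed sorts $\sigma,\rho$, the pairs $(x_c,x_d)$ with an implication $x_c\wedge x_d\Rightarrow n_{\sigma\rho}$ form a partial bijection, because the parities determine the direction from $c$ to $d$. Pick one atom from each $W_i$, add all switches, and close under the implications. By (b), the result is in $\Mod(s_k)\cap Z$. It follows that, for $i\neq j$, the formula $\Nb_{\sigma_i\sigma_j}$ holds at $s_k$ iff $W_i=\{x_c\}$ and $W_j=\{x_d\}$, with $d$ the right or upper neighbor of $c$. Likewise, $O$ holds at $s_1$ iff $W_1=\{x_{(0,0)}\}$.

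If $\sigma=\sigma(c)$ is not among $\sigma_1,\ldots,\sigma_k$, then inserting $p_\sigma\wedge p'_\sigma\Rightarrow x_c$ at $s_k$ makes $\mathit{mark}_\sigma$ true, with $W_{k+1}=\{x_c\}$. The required member of $Z_\sigma$ is the closure of $W_1\cup\cdots\cup W_k\cup\{p_\sigma,p'_\sigma,x_c\}$ under the implications.

We can now verify $\Gamma$ at $s_0$. The set of all switches witnesses (T0), and the cell $(0,0)$ witnesses (T1). The premise of (T2) forces $W_1=\{x_c\}$ for some cell $c$, and the appropriate neighbor of $c$ witnesses the conclusion. If the second disjunct of (T3) fails, then the four sets $W_i$ are singletons, and their cells form a unit square. The cell of sort $\delta$ is then the upper neighbor of the cell of sort $\beta$. So $\beta\to_V\delta$, and $\Nb_{\beta\delta}$ holds after the first two insertions. \qed
\end{proof}

Lemmas~\ref{lem:sound} and~\ref{lem:complete} prove Theorem~\ref{thm:rich}: an algorithm deciding $\emptyset\models\E\F\Gamma$ would separate the systems with a doubly periodic tiling from those with no tiling. Table~\ref{tab} collects our results.

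\begin{table}[t]
\caption{\tempevo\ under $\bel_E$ for insertion of single rules over infinitely many atoms.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
rules & formulas & complexity\\
\hline\hline
unary & all & equivalent to true arithmetic\\
unary & the fixed formula $\varphi_k$ & $\Sigma^0_k$-complete\\
unary & $\U$-free, or $\X$-free & in PSPACE\\
$\Def_b$ ($b\geq2$); $\Nor_b$, $\Ext_b$ ($b\geq3$) & all & undecidable\\
\hline
\end{tabular}
\end{table}

\section{Related Work and Conclusion}\label{sec:concl}

The closest work is that of Eiter \emph{et al.}~\cite{efst05}, from which we take the framework and the problem. Their undecidability argument places the computation in the update mechanism. In Theorem~\ref{thm:main}, the mechanism only appends the event, and beliefs are computed by graph reachability. Later research has addressed, among other things, the condensation of update sequences into single programs \cite{sl13}. We know of no earlier undecidability result for \EKBL\ with ground rules and unconditional insertion.

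Several logics that quantify over changes of a model are known to be undecidable. Examples are sabotage logic \cite{lr03} and the relation-changing logics of Areces \emph{et al.}~\cite{areces}, which include an operator for adding an edge. The idea of using a modification of a graph to remember a vertex occurs in the latter work. Tilings have been used to prove that arbitrary public announcement logic is undecidable \cite{fd08}, and arbitrary arrow update logic with common knowledge is neither recursively enumerable nor co-recursively enumerable \cite{kuijer}. These results concern satisfiability or validity, in languages whose modalities can walk along the structure being changed. An \EKBL\ formula observes only beliefs about finitely many atoms, and we evaluate it in one fixed system.

Hamkins and Wo{\l}oszyn \cite{hw} interpret arithmetic in modal graph theory, where possibility means truth in a larger graph. Our use of $\E\F$ to supply auxiliary structure follows the same general plan. Their language, however, has first-order quantifiers and adjacency from the start, and their extensions preserve the old graph as an induced subgraph. Here, Sections~\ref{sec:fo} and~\ref{sec:numbers} are needed to provide substitutes for these two features.

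The $\X$-free part of Theorem~\ref{thm:fragments} is a stuttering argument of the kind used by Browne \emph{et al.}~\cite{bcg} for networks of identical processes. They already exclude $\X$ because it can count processes. In our setting it can evaluate arbitrary equality-free first-order sentences about the anonymous atoms.

\subsection{Further work}

For the classes in Theorem~\ref{thm:rich} we have proved undecidability, but have not determined the exact degree. The missing ingredient is an analogue of Lemma~\ref{lem:seal}. We have also not treated $\Nor_b$ and $\Ext_b$ for $b\leq2$, or dynamic logic programs with default negation in rule heads. Finally, Theorem~\ref{thm:fragments} suggests $\X$-free specifications as a candidate for decidable verification over unbounded vocabularies. It remains to be seen how far this carries over to rules with negation and to nontrivial update policies.

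\end{document}
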